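\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbb R}
\newcommand{\bB}{\mathbb B}
\newcommand{\bE}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\dn}{N^{\downarrow}}
\newcommand{\gm}{\mathbin{\#}}
\DeclareMathOperator{\CH}{CH}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

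\title{Private Black-Box Evaluation with Nearly Linear Deletion Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A private black-box evaluator receives a dataset $S$ and oracle access to an arbitrary function $f$ with values in $\bR^d$. It must approximate $f(S)$ under differential privacy while calling $f$ only on subsets that miss at most $\lambda$ records. Afzali, Ashtiani and Smith showed that deletion depth $\lambda=\tilde O(d^{2.5})$ suffices to return a point in the convex hull of these values.

We show that error adapted to the shape of this hull is already attainable at depth nearly linear in $d$. For outputs in the unit ball and precision $\gamma$, our evaluator has $\lambda=\tilde O(d\log^2(1/\gamma)/\eps^2)$. In any fixed Euclidean seminorm, which the evaluator is not told, its error is $\tilde O(\sqrt d)$ times the down sensitivity of $f$, plus a term proportional to $\gamma$. A factor $\tilde O(d)$ holds for all seminorms at once. The dependence of $\lambda$ on $d$ is optimal up to logarithms: coming within $\gamma$ of even the \emph{affine} hull requires $\lambda=\Omega(d\min\{d,\log(1/\gamma)\}/\eps)$.

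If the values of $f$ lie close to an unknown $k$-dimensional subspace, then $k$ replaces $d$ in the depth and in both factors. In that case we also obtain the undilated convex-hull guarantee, up to an additive error, at depth nearly quadratic in $k$. Our main tool is an ellipsoid, defined by a geodesically concave program, that is stable for every $f$ and is sandwiched between the hulls at two deletion depths.
\end{abstract}

\section{Introduction}

Suppose that an analyst hands a program $f$ to the curator of a sensitive dataset $S$ and asks for $f(S)$. The curator wants the answer to be differentially private~\cite{DMNS06}, but has no bound on the sensitivity of $f$ and can do nothing with the program except run it. Linder, Raskhodnikova, Smith and Steinke~\cite{LRSS25} showed that a useful answer is still possible when $f$ is real-valued. Their evaluator runs $f$ on the \emph{down-neighborhood}
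\[
\dn_\lambda(S)=\{T\subseteq S:|S\setminus T|\le\lambda\}
\]
and returns a number between the smallest and largest values that it sees. The \emph{deletion depth} $\lambda$ measures the cost of privacy. The answer is accurate when $f$ tolerates the loss of $\lambda$ records, and $\lambda$ is also the exponent in the number of oracle calls.

Afzali, Ashtiani and Smith~\cite{AAS26} extended this result to functions with a finite range $\mathcal Y\subseteq\bR^d$. Their evaluator returns a point of the convex hull $\CH(f(\dn_\lambda(S)))$. The appeal of this guarantee is that the error follows the shape of the hull. It is small in every direction in which $f$ is stable, even though these directions depend on the private data.

\begin{example}
Suppose that the values of $f$ on $\dn_\lambda(S)$ lie on a segment of length $1$ whose direction depends on $S$. Evaluating $f$ one coordinate at a time, or with a guarantee in the standard Euclidean norm, may return a point at constant distance from the line through the segment. If the analyst's loss is flat along the line and steep across it, this point can be arbitrarily worse than every value of $f$. A point in a dilated copy of the segment is as good as the values themselves.
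\end{example}

The depth in~\cite{AAS26} is $\tilde O(d^{2.5}8^{\log^*|\mathcal Y|}/\eps)$, and it is a product of two losses. Helly's theorem supplies a point that stays in the hull after any $\lambda/(d+1)$ deletions. A private optimizer then spends about $d^{1.5}$ of these deletions to find such a point. Even an optimizer with error linear in $d$ would leave the depth quadratic, so the guarantee would say little about datasets with fewer than $d^2$ records. This leads to the following question.

\begin{quote}
How many deletions does an evaluator need if its error is to follow the shape of $\CH(f(\dn_\lambda(S)))$, whatever that shape may be?
\end{quote}

\subsection{Our contributions and techniques}

We describe the shape of the hull by the \emph{deviation body}
\[
D_\lambda(S)=\CH\bigl(\{\pm(f(T)-f(S)):T\in\dn_\lambda(S)\}\bigr).
\]
The down sensitivity of $f$ in a seminorm $\|\cdot\|$ is $\max_{T\in\dn_\lambda(S)}\|f(T)-f(S)\|$. A vector lies in $\alpha D_\lambda(S)$ exactly when, in every seminorm, its length is at most $\alpha$ times the down sensitivity. Throughout, $f$ takes values in the unit ball. For a ball of radius $R$, replace $\gamma$ by $\gamma/R$. The notation $\tilde O$ hides factors polylogarithmic in $d$, $1/\delta$ and the inverse failure probability.

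\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{inf:main}
There is an $(\eps,\delta)$-private black-box evaluator with depth $\lambda=\tilde O(d\log^2(1/\gamma)/\eps^2)$ whose output is within distance $\gamma$ of $f(S)+\tilde O(d)\,D_\lambda(S)$. In any fixed Euclidean seminorm, its error is $\tilde O(\sqrt d)$ times the down sensitivity, plus a term proportional to $\gamma$.
\end{theorem}

To our knowledge, this is the first evaluator for arbitrary functions that has subquadratic depth and a guarantee relative to an unknown norm. The saving in depth can outweigh the dilation. If each deletion moves $f$ by at most $\Delta$ in some unknown Euclidean norm, the error at fixed precision and privacy is $\tilde O(d^{1.5})\Delta$, while the guarantee of~\cite{AAS26} gives $\tilde O(d^{2.5})\Delta$.

The linear dependence on $d$ and a polynomial dependence on $\log(1/\gamma)$ are both needed, however large a dilation is allowed.

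\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
An evaluator whose output is within distance $\gamma$ of the affine hull of $f(\dn_\lambda(S))$ must have depth $\lambda=\Omega(d\min\{d,\log(1/\gamma)\}/\eps)$.
\end{theorem}

In particular, nearly linear depth cannot be combined with an iterated-logarithmic dependence on the precision. Our third result removes the dilation, and applies when the ambient dimension is too large even for Theorem~\ref{inf:main}.

\begin{theorem}[Informal version of Theorems~\ref{thm:main} and~\ref{thm:hull}]
Suppose that the values of $f$ on $\dn_\lambda(S)$ are within distance $\gamma$ of an unknown $k$-dimensional affine subspace. Then Theorem~\ref{inf:main} holds with $k$ in place of $d$ and with additive error $\tilde O(\gamma d)$. At depth $\tilde O(k^2\log^2(1/\gamma)/\eps^2)$, one can return a point within distance $\tilde O(\gamma\sqrt d)$ of the convex hull itself.
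\end{theorem}

\paragraph{Techniques.}
The factor from Helly's theorem arises because a single point has to survive \emph{every} small set of deletions. We look instead for an ellipsoid, and ask only that it keep \emph{most of its dimensions} after each set of deletions.

We lift each value $f(T)$ to $(1,f(T))$ and set up a game. One player chooses a positive definite matrix $X$ and pays for its volume. The other deletes records at a fixed price each. The first player is then rewarded for the volume that $X$ has in common with the values that remain. The resulting payoff has low sensitivity for every $f$. It is concave along geodesics of the positive definite cone, so after regularization its maximizer is stable enough that a few samples from $\cN(0,X)$ are private. The matrix itself is never released. We divide a sample by its first coordinate and return the result.

The difficulty is to show that this first coordinate is not too small. Nothing in the game rewards it specifically, and no individual value of $f$ need survive the deletions. We use the optimality conditions. They provide a distribution over deletion sets under which the surviving values are confined by $X$ in \emph{every} direction, on average. By a matrix Chernoff bound, $O(\log d)$ of these deletion sets confine all directions at once. Some value of $f$ survives their union, so it lies in a bounded multiple of the ellipsoid, and its first coordinate is $1$. We therefore combine $O(\log d)$ deletion sets where Helly's theorem combines $d+1$.

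\paragraph{What we do not prove.}
We do not obtain the undilated convex-hull guarantee at nearly linear depth, and we do not know whether some dilation is necessary there. For $\log(1/\gamma)\le d$, our upper and lower bounds on the depth differ by a factor $\tilde O(\log(1/\gamma)/\eps)$. As in~\cite{AAS26}, the number of oracle calls is exponential in $\lambda$.

\subsection{Related work}

Sample-and-aggregate~\cite{NRS07} handles arbitrary functions, but evaluates them on small blocks of the data. Evaluators that delete only a few records were developed for scalar functions in~\cite{FDY22,KL23,LRSS25}, and trade-offs with the number of oracle calls appear in~\cite{SS26,BLMS26}. The closest work is~\cite{AAS26}. We use its formulation of the problem, its noisy size cutoff and its monotone family of values, which in turn build on~\cite{LRSS25}. The last step of Theorem~\ref{thm:hull} adapts its depth function and Helly argument. Charging a price per deletion to make a monotone function Lipschitz is a standard device; see, for example,~\cite{RS16}.

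Adding Gaussian noise with a stable but unreleased covariance is the idea behind covariance-aware mean estimation~\cite{BGSUZ21,BHS23,KDH23}, and releasing Gaussian samples is used in~\cite{AKTVZ23}. Strongly convex potentials were used to stabilize estimators in~\cite{KMV22}. In these works, as in private recovery of subspaces and spans~\cite{SS21,KMMST25,MY26}, each record contributes one vector. Here a single record can affect almost all of the vectors, so a different source of stability is needed.

Geodesic convexity of log-determinants is familiar from robust scatter estimation~\cite{Wie12}. Covering all directions with logarithmically many sampled matrices goes back to Ahlswede and Winter~\cite{AW02}. Our lower bound encodes a graph in datasets through its mod-$2$ homology cover, a construction from metric geometry~\cite{AGS12}.

\paragraph{Paper organization.}
Section~\ref{sec:def} gives the definitions and the main results. Section~\ref{sec:ell} constructs the stable ellipsoid, and Section~\ref{sec:eval} turns it into two evaluators. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:inst} gives applications. Standard tools and the remaining proofs are in the appendices.

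\section{Private black-box evaluation with a dilated hull}\label{sec:def}

A dataset is a finite multiset over a universe $\cU$, and $\cU^*$ is the set of datasets. Two datasets are neighbors if one is obtained from the other by adding a record. An algorithm $\cA$ is $(\eps,\delta)$-DP if $\Pr[\cA(S)\in E]\le e^\eps\Pr[\cA(S')\in E]+\delta$ for all neighbors $S,S'$ and events $E$. From now on $\|\cdot\|$ is the Euclidean norm (the operator norm for matrices), $\|\cdot\|_F$ is the Frobenius norm, and $\bB$ is the Euclidean unit ball.

\begin{definition}[Evaluator]
An \emph{$(\eps,\delta)$-DP evaluator of depth $\lambda$} receives $S\in\cU^*$ and oracle access to $f:\cU^*\to\bB\subseteq\bR^d$, and returns $\hat y\in\bR^d$. It queries $f$ only on $\dn_\lambda(S)$, and it is $(\eps,\delta)$-DP in $S$ for every $f$.
\end{definition}

\begin{definition}[Flat sets]
A subset of $\bR^d$ is \emph{$(k,\gamma)$-flat} if all of its points are within distance $\gamma$ of one affine subspace of dimension $k$.
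\end{definition}

Every set is $(d,\gamma)$-flat, so the next two theorems are unconditional when $k=d$. Privacy never depends on flatness. In both theorems, $\eps,\delta,\beta\in(0,1/2)$, $\gamma\in(0,1)$, $1\le k\le d$, and
\[
H=\ln(3/\gamma^2).
\]

\begin{theorem}[Nearly linear depth]\label{thm:main}
There is an $(\eps,\delta)$-DP evaluator of depth
\[
\lambda=O\!\left(\frac{kH^2\log(2d)\log(1/\delta)\log(1/\beta\delta)}{\eps^2}\right)
\]
with the following guarantees whenever $f(\dn_\lambda(S))$ is $(k,\gamma)$-flat.
\begin{enumerate}
\item With probability at least $1-\beta$,
\[
\hat y-f(S)\in O\bigl(k+\log(1/\beta)\bigr)\,D_\lambda(S)+O\bigl(\gamma(d+\log(1/\beta))\bigr)\,\bB .
\]
\item For every matrix $A$ with $d$ columns, which may depend on $S$ and $f$, with probability at least $1-\beta$,
\[
\|A(\hat y-f(S))\|\le O\bigl(\sqrt{k\log(1/\beta)}\bigr)\Bigl(\max_{T\in\dn_\lambda(S)}\|A(f(T)-f(S))\|+\gamma\|A\|_F\Bigr).
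\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Undilated hull]\label{thm:hull}
There is an $(\eps,\delta)$-DP evaluator of depth $\lambda=\tilde O(k^2H^2/\eps^2)$ with the following guarantee. Whenever $f(\dn_\lambda(S))$ is $(k,\gamma)$-flat, with probability at least $1-\beta$,
\[
\hat y\in\CH\bigl(f(\dn_\lambda(S))\bigr)+O\bigl(\gamma\sqrt{d+\log(1/\beta)}\bigr)\,\bB .
\]
\end{theorem}

Every dilate $f(S)+\alpha D_\lambda(S)$ lies in the affine hull of $f(\dn_\lambda(S))$. The lower bound therefore applies to both guarantees. It holds even for algorithms that know $f$ completely.

\begin{theorem}[Lower bound]\label{thm:lower}
There are constants $c,d_0>0$ such that the following holds. Let $d\ge d_0$, $0<\eps\le1$, $\delta\le\eps/d^2$, $0<\gamma\le d^{-25}$, and
\[
\lambda\le c\,\frac{d\min\{d,\ln(1/\gamma)\}}{\eps}.
\]
There are a finite universe $\cU$ and a function $f:\cU^*\to\bB\subseteq\bR^d$ with finite range such that every $(\eps,\delta)$-DP algorithm, on some dataset $S$, is within distance $\gamma$ of the affine hull of $f(\dn_\lambda(S))$ with probability less than $1/2$.
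\end{theorem}

\section{A stable ellipsoid for an arbitrary function}\label{sec:ell}

Fix $f:\cU^*\to\bB$, an integer cutoff $h\ge1$ and a price $\kappa>0$. We work in $\bR^{d+1}$, with coordinates numbered $0,\dots,d$. For a dataset $T$, define its \emph{lifted values} and its \emph{moment set} by
\[
Z(T)=\{(1,f(T')):T'\subseteq T,\ |T'|\ge h\},\qquad
\cM(T)=\gamma^2I+\CH\bigl(\{0\}\cup\{zz^\top:z\in Z(T)\}\bigr).
\]
Both sets grow with $T$. The set $\cM(T)$ is compact and convex, contains $\gamma^2I$, and consists of matrices $M$ with $\gamma^2I\preceq M\preceq3I$.

For positive definite $X$ and $M$, let
\[
\psi(X,M)=-\ln\det(X^{-1}+M^{-1})=\ln\det X+\ln\det M-\ln\det(X+M).
\]
This is a smooth substitute for the log-volume of the intersection of two ellipsoids. It is increasing in $M$.

\begin{definition}[Ellipsoid score]
Let $\Psi_T(X)=\max_{M\in\cM(T)}\psi(X,M)$. The \emph{score} of $X\succ0$ on $S$ is
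\[
\Phi_S(X)=\min_{T\subseteq S}\bigl\{\Psi_T(X)+\kappa|S\setminus T|\bigr\}-\frac12\ln\det X-\frac{\|\ln X\|_F^2}{8H}.
\]
\end{definition}

We compare positive definite matrices in the distance $\varrho(X,X')=\|\ln(X^{-1/2}X'X^{-1/2})\|_F$. The midpoint of $X$ and $X'$ in this distance is their geometric mean $X\gm X'$ (Fact~\ref{fact:gm}). The next two claims are proved in Appendix~\ref{app:ell}.

\begin{claim}\label{cl:sens}
If $S'$ is obtained by adding a record to $S$, then $\Phi_S\le\Phi_{S'}\le\Phi_S+\kappa$.
\end{claim}

\begin{claim}\label{cl:conc}
For all $X,X'\succ0$,
\[
\Phi_S(X\gm X')\ge\frac{\Phi_S(X)+\Phi_S(X')}2+\frac{\varrho(X,X')^2}{32H}.
\]
Moreover, $\Phi_S$ has a unique maximizer, which we denote by $X(S)$.
\end{claim}

\begin{theorem}[Stable sandwich]\label{thm:sand}
Let $q=\lfloor128\ln(d+1)\rfloor+1$ and $X=X(S)$.
\begin{enumerate}
\item If $S'$ is a neighbor of $S$, then $\varrho(X,X(S'))^2\le8H\kappa$.
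\item There is $M\in\cM(S)$ with $X\preceq4M$.
\item Suppose that $\{f(T):T\subseteq S,\ |T|\ge h\}$ is $(k,\gamma)$-flat. Then there is $T_0\subseteq S$ such that
\[
|S\setminus T_0|\le\frac{q(k+2)H}{\kappa}
\qquad\text{and}\qquad
z^\top X^{-1}z\le32(k+2)\quad\text{for all }z\in Z(T_0).
\]
\end{enumerate}
\end{theorem}

Parts 2 and 3 come from the optimality conditions at $X=X(S)$. For each $T\subseteq S$, fix $M_T\in\cM(T)$ attaining $\Psi_T(X)$, and put
\[
\bar M_T=X^{-1/2}M_TX^{-1/2},\qquad P_T=(I+\bar M_T)^{-1}=X^{1/2}(X+M_T)^{-1}X^{1/2}.
\]
Thus $0\prec P_T\prec I$, and $P_T$ is close to the identity in the directions where $M_T$ is much smaller than $X$. Call $T$ \emph{active} if it attains the minimum in $\Phi_S(X)$.

\begin{lemma}\label{lem:kkt}
There is a distribution $\mu$ on the active sets such that $\frac14I\preceq\bE_{T\sim\mu}P_T\preceq\frac34I$.
\end{lemma}

\begin{proof}
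Consider the finitely many smooth functions
\[
g_T(Y)=\psi(Y,M_T)+\kappa|S\setminus T|-\frac12\ln\det Y-\frac{\|\ln Y\|_F^2}{8H}.
\]
We have $\min_Tg_T\le\Phi_S$, with equality at $X$. Hence $X$ maximizes $\min_Tg_T$. For symmetric $B$, the derivative of $g_T$ along $X^{1/2}e^{sB}X^{1/2}$ at $s=0$ is $\tr(G_TB)$, where
\[
G_T=\frac12I-P_T-\frac{\ln X}{4H}.
\]
If $0$ were not in the convex hull of the matrices $G_T$ for active $T$, some $B$ would make all of their derivatives positive. A small step would then increase $\min_Tg_T$. So there is a distribution $\mu$ on the active sets with
\begin{equation}\label{eq:kkt}
\bE_\mu P_T=\frac12I-\frac{\ln X}{4H}.
\end{equation}
Evaluate~\eqref{eq:kkt} at a unit eigenvector of $X$ with eigenvalue $x$. Since $\gamma^2I\preceq M_T\preceq3I$,
\[
\frac{x}{x+3}\le\frac12-\frac{\ln x}{4H}\le\frac{x}{x+\gamma^2}.
\]
The first inequality fails if $x>3$, and the second fails if $x<\gamma^2$. Therefore $\|\ln X\|\le H$, and~\eqref{eq:kkt} gives the lemma.
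\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sand}]
\emph{Part 1.} Let $X'=X(S')$. Since $\Phi_S(X)\ge\Phi_S(X\gm X')$, Claim~\ref{cl:conc} gives
\[
\Phi_S(X)-\Phi_S(X')\ge\frac{\varrho(X,X')^2}{16H}.
\]
The same bound holds for $\Phi_{S'}(X')-\Phi_{S'}(X)$. By Claim~\ref{cl:sens}, the two differences sum to at most $\kappa$.

\emph{Part 2.} We have $I-P_T=\bar M_T(I+\bar M_T)^{-1}\preceq\bar M_T$. Lemma~\ref{lem:kkt} gives $\bE_\mu\bar M_T\succeq I/4$, that is, $X\preceq4\bE_\mu M_T$. The matrix $\bE_\mu M_T$ lies in $\cM(S)$.

\emph{Part 3.} The points of $Z(S)$ are within distance $\gamma$ of a linear subspace of dimension $k+1$. Let $M\in\cM(S)$, and let $m_1\ge m_2\ge\cdots$ be the eigenvalues of $M-\gamma^2I$. Then $m_1\le2$. Also $\sum_{i>k+1}m_i\le\gamma^2$, because this sum is at most the trace of $M-\gamma^2I$ on the orthogonal complement of the subspace. Since $H>1$, it follows that
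\begin{align}
\ln\det(M/\gamma^2)&=\sum_i\ln(1+m_i/\gamma^2)\le(k+2)H,\label{eq:vol}\\
\tr\bigl(M^{-1}(M-\gamma^2I)\bigr)&=\sum_i\frac{m_i}{m_i+\gamma^2}\le k+2.\label{eq:rank}
\end{align}

We first show that active sets miss few records. For $M\in\cM(S)$, the second formula for $\psi$ gives $\psi(X,M)-\psi(X,\gamma^2I)\le\ln\det(M/\gamma^2)$. So, by~\eqref{eq:vol}, every active $T$ satisfies
\begin{equation}\label{eq:cost}
\kappa|S\setminus T|\le\Psi_S(X)-\Psi_T(X)\le(k+2)H.
\end{equation}

Next we show that each $T$ confines its lifted values in the directions selected by $P_T$. The gradient of $\psi(X,\cdot)$ at $M_T$ is $N_T=M_T^{-1}-(X+M_T)^{-1}\preceq M_T^{-1}$. Let $z\in Z(T)$. Moving from $M_T$ toward $\gamma^2I+zz^\top$ stays in $\cM(T)$ and cannot increase $\psi(X,\cdot)$. Together with~\eqref{eq:rank}, this gives
\[
z^\top N_Tz\le\tr\bigl(N_T(M_T-\gamma^2I)\bigr)\le k+2.
\]
Furthermore, $X^{1/2}N_TX^{1/2}=\bar M_T^{-1}(I+\bar M_T)^{-1}\succeq P_T^2$. Writing $\bar z=X^{-1/2}z$, we obtain
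\begin{equation}\label{eq:pin}
\bar z^\top P_T^2\bar z\le k+2\qquad\text{for all }z\in Z(T).
\end{equation}

Finally, $\bE_\mu P_T^2\succeq(\bE_\mu P_T)^2\succeq I/16$ by Lemma~\ref{lem:kkt}. Draw $T_1,\dots,T_q$ independently from $\mu$. By Fact~\ref{fact:chernoff},
\begin{equation}\label{eq:cover}
\sum_{j=1}^qP_{T_j}^2\succeq\frac q{32}I
\end{equation}
except with probability at most $(d+1)e^{-q/128}<1$. Fix sets for which~\eqref{eq:cover} holds, and let $T_0=T_1\cap\dots\cap T_q$. The bound on $|S\setminus T_0|$ follows from~\eqref{eq:cost}. Every $z\in Z(T_0)$ belongs to each $Z(T_j)$. Summing~\eqref{eq:pin} over $j$ and applying~\eqref{eq:cover} gives $\|\bar z\|^2\le32(k+2)$.
\end{proof}

\section{Black-box evaluation using the stable ellipsoid}\label{sec:eval}

Both evaluators use $X(S)$ only through Gaussian samples. The next lemma says how much stability this requires. See Appendix~\ref{app:eval} for the proof.

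\begin{lemma}\label{lem:gauss}
Let $\eps_0\le1$, $\tau=\ln(1/\delta_0)\ge1$ and $m\ge1$. Suppose that
\[
\varrho(X(S),X(S'))\le\zeta:=\frac{\eps_0}{4(\sqrt{m\tau}+\tau)}
\]
for all neighbors $S,S'$. Then releasing $m$ independent samples from $\cN(0,X(S))$ is $(\eps_0,\delta_0)$-DP.
\end{lemma}

\begin{algorithm}[ht]
\caption{Evaluator with Nearly Linear Depth}\label{alg:main}
\begin{algorithmic}[1]
\Require Parameters $\eps,\delta,\beta,\gamma,k$, a dataset $S$, and oracle access to $f$.
\State Set $\eps_0=\eps/3$, $\delta_0=\delta/2$ and $m=\lceil\log_2(2/\beta)\rceil$.
\State With $\zeta$ from Lemma~\ref{lem:gauss}, set $\kappa=\zeta^2/(8H)$ and $K=q(k+2)H/\kappa$.
\State Compute an $(\eps_0,\delta_0)$-DP estimate $\tilde n$ with $\bigl|\tilde n-|S|\bigr|\le R$ (Fact~\ref{fact:dp}).
\State Set $h=\lfloor\tilde n-R-K\rfloor$. If $h\le0$, \Return $f(\emptyset)$.
\State Compute $X=X(S)$ with cutoff $h$ and price $\kappa$, and draw $m$ samples from $\cN(0,X)$.
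\State Let $w$ be the sample with the largest $|w_0|$, and \Return $(w_1,\dots,w_d)/w_0$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We analyze Algorithm~\ref{alg:main}. For each fixed $h$, line 5 is $(\eps_0,\delta_0)$-DP by Theorem~\ref{thm:sand}(1) and Lemma~\ref{lem:gauss}. Composing it with line 3 proves privacy.

Let $\lambda=\lceil K+2R+1\rceil$, which has the stated order. On every run, $K\le|S|-h\le\lambda$. Hence all queries lie in $\dn_\lambda(S)$. If $h\le0$, then $\emptyset\in\dn_\lambda(S)$ and the output satisfies both guarantees. Assume from now on that $h\ge1$.

\emph{The denominator.} The set $T_0$ of Theorem~\ref{thm:sand}(3) has $|T_0|\ge|S|-K\ge h$. So $z=(1,f(T_0))$ belongs to $Z(T_0)$. By Cauchy--Schwarz,
\[
1=z_0^2\le X_{00}\cdot z^\top X^{-1}z\le32(k+2)X_{00}.
\]
Each sample has $|w_0|\ge\sqrt{X_{00}}/2$ with probability more than $1/2$. Thus, with probability at least $1-\beta/2$, the chosen sample satisfies
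\begin{equation}\label{eq:den}
1/|w_0|\le\sqrt{128(k+2)}.
\end{equation}

\emph{The numerator.} Define $\Gamma w=(w_1,\dots,w_d)-w_0f(S)$. Then $\hat y-f(S)=\Gamma w/w_0$ and $\Gamma\Gamma^\top\preceq2I$. Write $v_T=f(T)-f(S)=\Gamma(1,f(T))$. By Theorem~\ref{thm:sand}(2), the image $\xi$ under $\Gamma$ of each of the $m$ samples is a centered Gaussian with covariance at most $4C+8\gamma^2I$. Here $C$ is a convex combination of $0$ and the matrices $v_Tv_T^\top$ for $T\in\dn_\lambda(S)$. Put $r=\sqrt{2\ln(4m/\beta)}=O(\sqrt{\log(1/\beta)})$.

For part 2, we have
\[
\sigma^2:=\bE\|A\xi\|^2\le4\max_T\|Av_T\|^2+8\gamma^2\|A\|_F^2.
\]
By Fact~\ref{fact:gauss}(a), all $m$ samples satisfy $\|A\xi\|\le(1+r)\sigma$ with probability at least $1-\beta/4$. Now apply~\eqref{eq:den}.

For part 1, every $v_T$ is within distance $2\gamma$ of one $k$-dimensional linear subspace. So all but the top $k$ eigenvalues of $C$ are at most $4\gamma^2$. Let $\Pi$ be the projection onto the top $k$ eigenvectors. The covariance of $\xi$ is then at most that of
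\[
\xi'=2C^{1/2}\Pi g+\sqrt{24}\,\gamma g',
\]
where $g,g'$ are independent standard Gaussian vectors. Since $\sqrt{u^\top Cu}\le\max_T|\langle u,v_T\rangle|$ for every $u$, comparing support functions gives $C^{1/2}\bB\subseteq D_\lambda(S)$. By Fact~\ref{fact:gauss}(a), with probability at least $1-\beta/(2m)$,
\[
\xi'\in2(\sqrt k+r)D_\lambda(S)+\sqrt{24}\,\gamma(\sqrt d+r)\bB .
\]
This set is convex and symmetric, so the same holds for $\xi$ by Fact~\ref{fact:gauss}(b). A union bound over the samples and~\eqref{eq:den} finish the proof.
\end{proof}

For Theorem~\ref{thm:hull}, we draw about $k$ samples. Their span is private, has dimension $O(k+\log(1/\beta))$, and passes close to every point of $Z(T_0)$. We then maximize a depth function over a net in this span, so Helly's theorem is applied in dimension about $k$. The algorithm and its analysis are in Appendix~\ref{app:eval}.

\section{A lower bound on the deletion depth}\label{sec:lower}

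We construct a chain of private linear forms $\ell_1,\dots,\ell_p$. Accuracy will force the last form to nearly vanish at the output. Privacy will prevent each form from being much smaller there than the one before it.

Write $d=n+p$ with $1\le p\le d/2$, and write points of $\bR^d$ as $v=(x,y)$ with $x\in\bR^n$ and $y\in\bR^p$. The variables $x_j$ have \emph{level} $0$, and $y_i$ has level $i$. Let $Q=d^5$. A \emph{system} is a tuple $L=(\ell_1,\dots,\ell_p)$ of linear forms, where $\ell_i$ has coefficient $1$ on $y_i$, coefficient $0$ on variables of higher level, and an integer coefficient in $[0,Q^{i-j})$ on each variable of level $j<i$.

A \emph{move} of level $i$ replaces $\ell_i$ by $\ell_i+t\sigma$, where $t\in\{1,\dots,d^2\}$. Its \emph{source} $\sigma$ is one of $x_1,\dots,x_n$ if $i=1$, and is $\ell_{i-1}$ if $i\ge2$. The level and the choice of source make up the \emph{type} of the move, so there are $d-1$ types. A move is \emph{legal} if its result is a system. Let $G$ be the graph whose vertices are the systems and whose edge set $E$ consists of the legal moves.

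Small connected parts of $G$ have a common solution. This lemma and the next are proved in Appendix~\ref{app:lower}. In both, $d$ is sufficiently large.

\begin{lemma}\label{lem:common}
Let $s=\lfloor np/2\rfloor$. There is $a\in\bR^n$ with $\|a\|\le2\sqrt n$ and the following property. For every connected subgraph of $G$ with at most $s$ edges, there is $v=(x,y)$ such that $\|v\|\le d^{15p}$, $\langle a,x\rangle=1$, and $\ell_p(v)=0$ for every system in the subgraph.
\end{lemma}

We now encode the vertices of $G$ in datasets. For $\omega\in\mathbb F_2^E$, let $\partial\omega$ assign to each vertex the sum of $\omega$ over its incident edges. A \emph{state} is a pair $(L,\omega)$, and its \emph{signature} is $b=\mathbf 1_L+\partial\omega$, computed modulo $2$. Let $r=\lceil\ln d/(4\eps)\rceil$. The dataset $S(L,\omega)$ contains $r$ copies of the record $(b,e,\omega_e)$ for each $e\in E$.

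If $e$ joins $L$ to $L'$, then $(L,\omega)$ and $(L',\omega+\mathbf 1_e)$ have the same signature. Their datasets therefore differ by $2r$ additions and removals.

\begin{lemma}\label{lem:nocliff}
Let $\cA$ be $(\eps,\delta)$-DP with $\eps\le1$ and $\delta\le\eps/d^2$, and let $(L,\omega)$ be a uniformly random state. With probability $1-O(d^{-1/2})$, the output $v=(x,y)$ of $\cA$ on $S(L,\omega)$ satisfies $|\ell_p(v)|\ge2^{-p}\|x\|_\infty$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take
\[
p=\min\left\{\left\lfloor\frac d2\right\rfloor,\left\lfloor\frac{\ln(1/\gamma)}{25\ln d}\right\rfloor\right\}\ge1.
\]
Then $rs=\Omega(dp\ln d/\eps)$, so $\lambda\le rs$ if $c$ is small enough.

\emph{The function.} Let $T\in\dn_\lambda(S(L,\omega))$, and let $J$ be the set of edges that have no record in $T$. Then $|J|\le s<|E|$. Thus $T$ determines $J$, the signature, and the values of $\omega$ outside $J$.

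Suppose that also $T\in\dn_\lambda(S(L',\omega'))$. Then $\omega+\omega'$ is supported on $J$, and $\partial(\omega+\omega')=\mathbf 1_L+\mathbf 1_{L'}$. Every connected graph has an even number of vertices of odd degree, so $L$ and $L'$ are connected by edges of $J$. Hence the component of $L$ in the subgraph with edge set $J$ depends only on $T$.

Define $f(T)=d^{-15p}v$, where $v$ is the point that Lemma~\ref{lem:common} gives for this component. Set $f=0$ on all remaining datasets. After scaling by $d^{15p}$, the affine hull of $f(\dn_\lambda(S(L,\omega)))$ is contained in
\[
\{v=(x,y):\langle a,x\rangle=1,\ \ell_p(v)=0\}.
\]

\emph{The algorithm fails.} Scale the output of the algorithm by $d^{15p}$ and call it $v=(x,y)$. If the algorithm succeeds on $S(L,\omega)$, then $v$ is within distance $\gamma d^{15p}\le d^{-10p}$ of this subspace. So $\langle a,x\rangle\ge1/2$, and $\|a\|_1\le2d$ gives $\|x\|_\infty\ge1/(4d)$. On the other hand,
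\[
|\ell_p(v)|\le\sqrt d\,Q^pd^{-10p}\le d^{-4p}<2^{-p}/(4d).
\]
By Lemma~\ref{lem:nocliff}, the algorithm succeeds on a uniformly random state with probability $O(d^{-1/2})$. This is less than $1/2$ for large $d$.
\end{proof}

\section{Instantiations}\label{sec:inst}

We apply Theorem~\ref{thm:main} with $k=d$, so no flatness is assumed. In this section, $\lambda=\tilde O(dH^2/\eps^2)$ is the depth from that theorem.

\subsection{Functions that are stable in an unknown norm}

Estimators are often stable in a Mahalanobis norm determined by the data. The evaluator needs to know neither this norm nor the degree of stability.

\begin{corollary}
Suppose that $\|A(f(T)-f(T'))\|\le\Delta$ for all neighbors $T,T'\in\dn_\lambda(S)$. With probability at least $1-\beta$, the output of Algorithm~\ref{alg:main} satisfies
\[
\|A(\hat y-f(S))\|\le\tilde O\!\left(\frac{d^{1.5}H^2}{\eps^2}\right)\Delta+\tilde O(\gamma\sqrt d)\,\|A\|_F .
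\]
\end{corollary}

\begin{proof}
By the triangle inequality, the maximum in Theorem~\ref{thm:main}(2) is at most $\lambda\Delta$.
\end{proof}

The same argument applied to the evaluator of~\cite{AAS26} gives error $\tilde O(d^{2.5}8^{\log^*|\mathcal Y|}/\eps)\Delta$. It also needs the hypothesis to hold on a down-neighborhood of that larger depth.

\subsection{User-level least squares}

Suppose that user $i$ holds a matrix $A_i$ and a vector $b_i$, with any number of rows and entries of any size. Treat each user as one record. Let $\cL(T,y)=\sum_{i\in T}\|A_iy-b_i\|^2$, and let $f(T)$ minimize $\cL(T,\cdot)$ over $\bB$, with ties broken by a fixed rule.

\begin{corollary}
Algorithm~\ref{alg:main}, applied to this $f$, is $(\eps,\delta)$-DP at the user level. Suppose that $\cL(S,\cdot)$ attains its global minimum $\cL^*$ in $\bB$. Then, with probability at least $1-\beta$,
\[
\cL(S,\hat y)-\cL^*\le O\bigl(d\log(1/\beta)\bigr)\Bigl(\max_{T\in\dn_\lambda(S)}\bigl[\cL(S,f(T))-\cL^*\bigr]+\gamma^2\sum_{i\in S}\|A_i\|_F^2\Bigr).
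\]
\end{corollary}

\begin{proof}
Let $A$ be the matrix obtained by stacking the $A_i$ for $i\in S$. Since $f(S)$ is a global minimizer, $\cL(S,y)-\cL^*=\|A(y-f(S))\|^2$ for every $y$. Square the bound in Theorem~\ref{thm:main}(2).
\end{proof}

\appendix

\section{Preliminaries}

\subsection{Privacy tools}

We use basic adaptive composition, post-processing, and the following facts.

\begin{fact}\label{fact:dp}
Let $0<\eps\le1$.
\begin{enumerate}
\item[(a)] (Truncated Laplace mechanism~\cite{GDGK20}.) For $\delta\in(0,1/2)$, there is an $(\eps,\delta)$-DP estimate of $|S|$ whose error is always at most $R=\frac1\eps\ln\bigl(1+\frac{e^\eps-1}{2\delta}\bigr)$.
\item[(b)] (Exponential mechanism~\cite{MT07}.) Given a score of sensitivity $1$ on $N$ candidates, an $(\eps,0)$-DP algorithm returns, with probability at least $1-\beta$, a candidate whose score is within $2\ln(N/\beta)/\eps$ of the best.
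\item[(c)] (Group privacy.) On datasets that differ by $j$ additions and removals, an $(\eps,\delta)$-DP algorithm satisfies the privacy inequality with parameters $(j\eps,\,e^{j\eps}\delta/\eps)$.
\end{enumerate}
\end{fact}

\subsection{Matrices and Gaussian vectors}

\begin{fact}[{\cite[Chapters 4 and 6]{Bha07}}]\label{fact:gm}
For positive definite matrices, let $A\gm A'=A^{1/2}(A^{-1/2}A'A^{-1/2})^{1/2}A^{1/2}$. Then
\begin{gather*}
(A\gm A')^{-1}=A^{-1}\gm A'^{-1},\qquad\det(A\gm A')=\sqrt{\det A\det A'},\qquad A\gm A'\preceq\tfrac12(A+A'),\\
A\gm A'+B\gm B'\preceq(A+B)\gm(A'+B'),\\
\varrho(I,A\gm A')^2\le\tfrac12\varrho(I,A)^2+\tfrac12\varrho(I,A')^2-\tfrac14\varrho(A,A')^2.
\end{gather*}
\end{fact}

\begin{fact}[Matrix Chernoff bound~\cite{Tro12}]\label{fact:chernoff}
Let $Y_1,\dots,Y_q$ be independent random $N\times N$ matrices with $0\preceq Y_j\preceq I$ and $\sum_j\bE Y_j\succeq\nu I$. Then $\sum_jY_j\succeq\frac\nu2I$ except with probability at most $Ne^{-\nu/8}$.
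\end{fact}

\begin{fact}\label{fact:gauss}
Let $\xi,\xi'$ be centered Gaussian vectors, and let $r,\tau>0$.
\begin{enumerate}
\item[(a)] \cite{BLM13} If $\xi$ has covariance $\Sigma$, then $\|\xi\|\le\sqrt{\tr\Sigma}+r\sqrt{\|\Sigma\|}$ except with probability at most $e^{-r^2/2}$.
\item[(b)] \cite{And55} If the covariance of $\xi$ is at most that of $\xi'$, then $\Pr[\xi\in C]\ge\Pr[\xi'\in C]$ for every closed symmetric convex set $C$.
\item[(c)] \cite{DS01} An $N\times m$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt N+r$. If $N\le m$, its $N$-th singular value is at least $\sqrt m-\sqrt N-r$. Each bound fails with probability at most $e^{-r^2/2}$.
\item[(d)] \cite{BLM13} For a real vector $b$ and independent standard Gaussians $g_i$, we have $\sum_ib_i(g_i^2-1)\le2\|b\|\sqrt\tau+2\|b\|_\infty\tau$ except with probability at most $e^{-\tau}$.
\end{enumerate}
\end{fact}

We also use Helly's theorem: finitely many convex sets in a space of dimension at most $m$ have a common point if every $m+1$ of them do.

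\section{Omitted proofs from Section~\ref{sec:ell}}\label{app:ell}

\begin{proof}[Proof of Claim~\ref{cl:sens}]
Every $T\subseteq S$ is also a subset of $S'$, and $|S'\setminus T|=|S\setminus T|+1$. This gives $\Phi_{S'}\le\Phi_S+\kappa$. Conversely, let $T'\subseteq S'$ and put $T=T'\cap S$. Then $|S\setminus T|\le|S'\setminus T'|$. Also $\Psi_T\le\Psi_{T'}$, since $\cM(T)\subseteq\cM(T')$. This gives $\Phi_S\le\Phi_{S'}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:conc}]
Fix $T$, and let $M,M'\in\cM(T)$ attain $\Psi_T(X)$ and $\Psi_T(X')$. We have $M\gm M'\preceq(M+M')/2\in\cM(T)$, and $\psi$ is increasing in its second argument. By Fact~\ref{fact:gm},
\begin{align*}
\Psi_T(X\gm X')&\ge-\ln\det\bigl(X^{-1}\gm X'^{-1}+M^{-1}\gm M'^{-1}\bigr)\\
&\ge-\ln\det\bigl((X^{-1}+M^{-1})\gm(X'^{-1}+M'^{-1})\bigr)
=\frac{\Psi_T(X)+\Psi_T(X')}2.
\end{align*}
This midpoint inequality is preserved by adding constants and taking the minimum over $T$. It holds with equality for $\ln\det X$. Since $\|\ln X\|_F=\varrho(I,X)$, the last inequality of Fact~\ref{fact:gm} shows that the regularizer contributes the additional term $\varrho(X,X')^2/(32H)$.

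The function $\Phi_S$ is continuous. Since $\Psi_S(X)\le\ln\det X$, it tends to $-\infty$ as $\|\ln X\|_F\to\infty$. So a maximizer exists, and the midpoint inequality shows that it is unique.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:eval}}\label{app:eval}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $X=X(S)$ and $X'=X(S')$, and let $e^{a_i}$ be the eigenvalues of $X^{1/2}X'^{-1}X^{1/2}$. Then $\|a\|\le\zeta\le1$. For $m$ samples from $\cN(0,X)$, the log-likelihood ratio against $\cN(0,X')$ is distributed as
\[
\frac m2\sum_i(e^{a_i}-1-a_i)+\sum_{j=1}^m\sum_i\frac{e^{a_i}-1}2\,(g_{ij}^2-1),
\]
where the $g_{ij}$ are independent standard Gaussians. For $|t|\le1$, we have $e^t-1-t\le t^2$ and $|e^t-1|\le2|t|$. By Fact~\ref{fact:gauss}(d), except with probability $\delta_0$, the log-likelihood ratio is at most
\[
\frac{m\zeta^2}2+2\zeta(\sqrt{m\tau}+\tau)\le\frac{\eps_0^2}{32}+\frac{\eps_0}2\le\eps_0.
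\]
This implies $(\eps_0,\delta_0)$-DP.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
\emph{The algorithm.} Keep $\eps_0=\eps/3$ and $\delta_0=\delta/2$, and set
\[
r=\sqrt{2\ln(4/\beta)},\quad m=\bigl\lceil4(\sqrt{k+1}+r)^2\bigr\rceil,\quad\rho=60\gamma\sqrt{d+m},\quad j=\left\lceil\frac{2(mH+\ln(2/\beta))}{\eps_0}\right\rceil.
\]
Run lines 2--5 of Algorithm~\ref{alg:main} with this $m$, and with $K$ increased to $q(k+2)H/\kappa+(m+1)j$. Let $W\subseteq\bR^{d+1}$ be the span of the samples. Choose a $\rho$-net of the ball of radius $2$ in $W$, of size at most $(1+4/\rho)^m\le e^{mH}$. Run the exponential mechanism on the net with parameter $\eps_0$ and score
\[
u(S,w)=\min\bigl\{|S\setminus T|:T\subseteq S,\ \dist(w,\CH(Z(T)))>2\rho\bigr\},
\]
where the distance to the empty set is infinite. Return the last $d$ coordinates of the selected point.

\emph{Privacy and depth.} Since $Z(T)$ grows with $T$, the argument for Claim~\ref{cl:sens} shows that $u$ has sensitivity $1$. Composing the size estimate, the samples and the exponential mechanism gives $(\eps,\delta)$-DP. The depth is $\lambda=\lceil K+2R+1\rceil=\tilde O(k^2H^2/\eps^2)$. As before, $K\le|S|-h\le\lambda$, and the case $h\le0$ is immediate.

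\emph{The span passes close to $Z(T_0)$.} Let $T_0$ be given by Theorem~\ref{thm:sand}(3). By flatness and Theorem~\ref{thm:sand}(2), all but the top $k+1$ eigenvalues of $X$ are at most $8\gamma^2$. Let $\Pi$ be the projection onto the top $k+1$ eigenvectors. The samples are the columns of $X^{1/2}G$, where $G$ is a $(d+1)\times m$ standard Gaussian matrix. By Fact~\ref{fact:gauss}(c), with probability at least $1-\beta/2$, we have $\|G\|\le2.5\sqrt{d+m}$ and the $(k+1)$-st singular value of $\Pi G$ is at least $\sqrt m/2$. Assume that this event holds.

Let $z\in Z(T_0)$ and $\bar z=X^{-1/2}z$. Then $\|\bar z\|\le\sqrt{32(k+2)}\le3.5\sqrt m$. There is $t\in\bR^m$ with $\Pi Gt=\Pi\bar z$ and $\|t\|\le7$. Therefore
\[
\dist(z,W)\le\|X^{1/2}(I-\Pi)(\bar z-Gt)\|\le\sqrt8\,\gamma\cdot21\sqrt{d+m}\le\rho.
\]

\emph{The net contains a point of high score.} For $T\in\dn_j(S)$, let $C_T$ be the orthogonal projection of $\CH(Z(T\cap T_0))$ onto $W$. Every point of $C_T$ has norm at most $\sqrt2$ and is within distance $\rho$ of $\CH(Z(T))$.

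The intersection of $T_0$ with any $m+1$ such sets $T$ misses at most $K$ records of $S$, so it has size at least $h$. The corresponding sets $C_T$ all contain the projection of its lifted value. By Helly's theorem in $W$, all the sets $C_T$ have a common point. The nearest net point has score at least $j+1$.

By Fact~\ref{fact:dp}(b), with probability at least $1-\beta/2$ the selected point has positive score. It is then within distance $2\rho$ of $\CH(Z(S))$. Dropping coordinate $0$ gives the theorem.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:common}]
Take a spanning tree of the subgraph and choose a root. Label each edge, directed away from the root, by its type and its signed multiplier $\pm t$. For $x\in\bR^n$, let $y(x)$ be the unique vector for which all forms of the root system vanish at $v=(x,y(x))$. At every vertex, each $\ell_i(v)$ is then a linear function of $x$ that depends only on the labels along the path from the root.

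Some level $i$ is used by at most $s/p\le n/2$ tree edges. Take the least such $i$. Let $V\subseteq\bR^n$ be the subspace on which the sources of all tree edges of level $i$ vanish. Then $\dim V\ge n/2$, and $V$ depends only on the labeled tree.

We claim that, for $x\in V$, the forms $\ell_i,\dots,\ell_p$ vanish at $v$ in every system of the tree. This is true at the root. An edge of level less than $i$ does not change these forms. An edge of level $i$ adds a multiple of a source that vanishes by the choice of $V$. An edge of level greater than $i$ adds a multiple of a form that vanishes by induction. This proves the claim.

We now choose one vector $a$ that works for all trees. List the vertices of a tree so that parents come before children. Each vertex other than the root is specified by its parent and its label, for which there are at most $s\cdot d\cdot2d^2\le d^5$ choices. So there are at most $(s+1)d^{5s}\le d^{3np}$ labeled trees.

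Let $a$ be a standard Gaussian vector, and let $\Pi_V$ be the projection onto $V$. Each coordinate of $a$ in an orthonormal basis of $V$ has absolute value at most $d^{-7p}$ with probability at most $d^{-7p}$. Hence $\Pr[\|\Pi_Va\|\le d^{-7p}]\le d^{-3.5np}$. Also $\Pr[\|a\|>2\sqrt n]\le1/4$. By a union bound, some $a$ has $\|a\|\le2\sqrt n$ and $\|\Pi_Va\|>d^{-7p}$ for every labeled tree.

Take $x=\Pi_Va/\|\Pi_Va\|^2$. Then $x\in V$, $\langle a,x\rangle=1$ and $\|x\|\le d^{7p}$. The equations of the root system give
\[
|y_l|\le Q^l\|x\|_1+\sum_{1\le j<l}Q^{l-j}|y_j|,
\]
so $|y_l|\le(2Q)^l\|x\|_1$ by induction. Thus $\|v\|\le d^2(2Q)^pd^{7p}\le d^{15p}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nocliff}]
Fix a type, with level $i$ and source $\sigma$. Call $v$ \emph{bad for $L$} if $|\ell_i(v)|<|\sigma(v)|/2$. We bound the probability $\pi$ that $\cA(S(L,\omega))$ is bad for $L$ when the state is uniform.

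Choose $t$ uniformly from $\{1,\dots,d^2\}$, and let $L'$ be the result of the move with this type and multiplier. The coefficient of $\ell_i$ on a variable of level $j<i$ is uniform on $Q^{i-j}$ values, and the move increases it by at most $d^2Q^{i-1-j}$. So, for each $t$, the move is illegal with probability at most $d\cdot d^2/Q=d^{-2}$.

If the move is legal, let $e$ be its edge and put $\omega'=\omega+\mathbf 1_e$. For each $t$, the map $(L,\omega)\mapsto(L',\omega')$ is injective, so its image contains at least a $1-d^{-2}$ fraction of the states. Therefore
\[
\pi\le d^{-2}+\Pr\bigl[\text{the move is legal and }\cA(S(L',\omega'))\text{ is bad for }L'\bigr].
\]
The datasets $S(L,\omega)$ and $S(L',\omega')$ differ by $2r$ additions and removals, and $e^{2r\eps}\le e^2\sqrt d$. By group privacy,
\[
\pi\le d^{-2}+e^2\sqrt d\,\Bigl(\Pr\bigl[\cA(S(L,\omega))\text{ is bad for }L'\bigr]+d^{-2}\Bigr).
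\]
The output $v=\cA(S(L,\omega))$ is independent of $t$, and the move does not change $\sigma$. At most one integer $t$ satisfies $|\ell_i(v)+t\sigma(v)|<|\sigma(v)|/2$. The last probability is therefore at most $d^{-2}$, and $\pi=O(d^{-3/2})$.

By a union bound over the $d-1$ types, with probability $1-O(d^{-1/2})$ the output is bad for none of them. In that case $|\ell_1(v)|\ge\|x\|_\infty/2$, and $|\ell_i(v)|\ge|\ell_{i-1}(v)|/2$ for every $i\ge2$. Multiplying these inequalities proves the lemma.
\end{proof}

\end{document}
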